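\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\mO}{\mathcal O}
\newcommand{\mD}{\mathcal D}
\newcommand{\mH}{\mathcal H}
\newcommand{\mK}{\mathcal K}
\newcommand{\mA}{\mathcal A}
\newcommand{\calG}{\mathcal G}
\newcommand{\sL}{\mathsf L}
\newcommand{\sg}{\mathsf g}
\newcommand{\sP}{\mathsf P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tri}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

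\begin{document}
\title[Posterior sampling for the fractional Calder\'on problem]
{Posterior sampling for the fractional Calder\'on problem with
polylogarithmically many PDE solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Bayesian posterior of the single-measurement fractional
Calder\'on problem can be computed efficiently, although the problem is
nonlinear and only logarithmically stable. We consider $N$ noisy point
observations, any nonzero exterior datum, and a sufficiently smooth rescaled
Gaussian prior. An explicit algorithm, which needs no initial guess, samples
the posterior with total variation error $e^{-c(\log N)^2}$ using
$O((\log N)^{2d+1})$ linear PDE solves. We also determine the exact polynomial
order of the warm-start mixing time of the optimally tuned preconditioned
Crank--Nicolson chain. The main analytic tool is a division theorem: up to an
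error that the data cannot detect, one may divide by a solution of the
fractional Schr\"odinger equation, even across its zero set, at the cost of a
power of $\log N$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $0<s<1$ and a bounded smooth domain $\Omega\subset\R^d$ with exterior
$\Omega_e=\R^d\setminus\overline\Omega$. For $0\le f\in L^\infty(\Omega)$ and
$0\not\equiv\phi\in C_c^\infty(\Omega_e)$, let $u_f$ solve
\begin{equation*}
((-\Delta)^s+f)u_f=0\ \text{ in }\Omega,\qquad u_f=\phi\ \text{ in }\Omega_e .
\end{equation*}
The fractional Calder\'on problem \cite{GSU20} with a single measurement asks
for $f$ given $G(f)=(-\Delta)^su_f|_{\mD}$, where $\mD\subset\Omega_e$ is open.
The answer is unique \cite{GRSU20}. It depends on the data with a logarithmic
modulus of continuity \cite{Rul21}, and the logarithm cannot be avoided
\cite{RS18}.

Kow, Nurminen and Railo \cite{KNR25} studied this problem when $G(f)$ is
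observed with Gaussian noise at $N$ random points. In analogy with the work of
Abraham and Nickl \cite{AN19} on the classical Calder\'on problem, they proved
that the posterior of a rescaled Gaussian prior, and its mean, converge to the
truth at a logarithmic rate. Whether these objects can be computed is a separate
question. The one-dimensional experiment in \cite[Section 5]{KNR25} uses five
million steps of a greedy variant of the preconditioned Crank--Nicolson (pCN)
method \cite{CRSW13}, with no convergence guarantee.

Polynomial-time guarantees for such non-log-concave posteriors began with Nickl
and Wang \cite{NW24}. They now cover, among other models, the non-Abelian X-ray
transform after a warm start \cite{BN24} and Darcy flow \cite{Nic23,Wan26}. This
theory requires H\"older stability. It also requires that the least singular
value of the linearized forward map on a $D$-dimensional space be at least a
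power of $D^{-1}$; see \cite[(1.4)]{BN24}. Both requirements fail here, where
that singular value is at most $Ce^{-cD^{1/d}}$ by Lemma~\ref{lem:analytic}. For
pCN, the spectral gap of \cite{HSV14} is not quantified in $N$, and the explicit
bounds of \cite{ALPW24} assume convexity. In general, exponentially slow
convergence from a cold start does occur \cite{BMNW23}. To our knowledge, no
polynomial-time sampling theorem was available for an infinite-dimensional
nonlinear inverse problem with only logarithmic stability.

We prove such a theorem, with a polylogarithmic number of PDE solves
(Theorem~\ref{thm:sample}). We also show that the associated Tikhonov functional
has no spurious critical points of bounded norm, and that $O(\log N)$
Gauss--Newton steps approximate the posterior mean (Theorem~\ref{thm:GN}).
Finally, if the prior variance is scaled by $N^{-\gamma}$, then optimally tuned
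pCN has warm-start mixing time $N^{1-\gamma+o(1)}$ (Theorem~\ref{thm:pCN}).

The starting point is that $G(f)$ is an affine function of $(f-1)u_f$. If $u_f$
has no zeros, this product can serve as a new unknown. Substitutions of this kind
underlie the range invariance method of Kaltenbacher \cite{Kal24} and the linear
methods of Koers, Szab\'o and van der Vaart \cite{KSV24}, who place the prior on
the new unknown. We keep the prior on the potential, and we allow every $\phi$.
Then $u_f$ may vanish on a set that moves with $f$, and the substitution is
singular.

Our main observation is that the severe ill-posedness repairs this singularity.
The data resolve no scales finer than a power of $1/\log N$. Consequently any
function can be replaced by a multiple of $u_f$ that the data cannot distinguish
from it (Proposition~\ref{prop:division}). The replacement costs a power of
$\log N$. On the region that carries the posterior, the quadratic terms of the
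forward map are small by a larger power. They can therefore be removed by a
change of variables close to the identity.

The components of the algorithm are known. The initial point is a two-stage
reconstruction in the spirit of \cite{GRSU20,DRR26,Wan26}. The proposal is a
finite-iteration version of randomize-then-optimize \cite{BSHL14}, whose
robustness to small noise was observed numerically in \cite{BCMW20}. Our
contribution is the proof that they succeed in this problem.

Section~\ref{sec:main} describes the model, the algorithm and the theorems.
Section~\ref{sec:est} contains the analytic estimates, and
Section~\ref{sec:proofs} deduces the theorems from them. The longer analytic
proofs are in Appendix~\ref{sec:app}.

\subsection*{Notations}
The constants $C,c>0$ do not depend on $N$ or on the data. They may depend on the
fixed ingredients of the model, on a bound for the norm of the true parameter,
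and on quantities denoted by $R$ or $\tau$. Estimates are asserted for all
sufficiently large $N$, with a threshold of the same dependence. We write
$O(N^{-\infty})$ for a quantity that is $O(N^{-p})$ for every $p$. The Euclidean
norm and inner product are $|\cdot|$ and $\ip{\cdot,\cdot}$. The total variation
distance is the supremum of the differences over Borel sets. Functions on a
subdomain are extended by zero.

\section{Main results}\label{sec:main}

Let $\mO$ and $\mD$ be nonempty bounded smooth domains with
$\overline\mO\subset\Omega$ and $\overline\Omega\cap\overline\mD=\emptyset$, and
let $M_0>1$. We use the following bound on the order of vanishing, due to
R\"uland \cite[Section 1.1(ii) and (32)]{Rul21}; see also
\cite[Appendix A]{KNR25}. There are $b,c,r_0>0$, depending only on the geometry,
$s$, $M_0$ and $\phi$, such that
\begin{equation}\label{eq:vanish}
\norm{u_f}_{L^2(B_r(x))}\ge cr^b\qquad(x\in\mO,\ 0<r<r_0)
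\end{equation}
for all $f\in C^s(\overline\Omega)$ with $0\le f\le M_0$. If $\phi\ge0$, the
strong maximum principle allows $b=d/2$.

\subsection{The statistical model}

As in \cite{KNR25}, let $\Phi:\R\to(0,M_0)$ be smooth, with $\Phi(0)=1$,
$\Phi'>0$, and each derivative bounded. For $F\in C(\overline\mO)$ put
$f=\Phi(F)$, so that $f=1$ outside $\overline\mO$, and put $\calG(F)=G(f)$. The
observations are
\[
Y_i=\calG(F_0)(X_i)+\sigma W_i,\qquad i=1,\dots,N.
\]
Here the $X_i$ are uniform on $\mD$, the $W_i$ are standard normal, all are
independent, and $\sigma>0$ is known. Fix $0<\gamma<1/2$ and set
\[
\lambda=\log N,\qquad n=N^\gamma,\qquad \kappa=N/n .
\]

\begin{assumption}\label{ass}
Let $\alpha\ge10d+13b+6$ be an integer. Let $\mH=H_0^\alpha(\mO)$, with any
equivalent Hilbert norm, and let $F_0\in\mH$. Let $\mH_N\subset\mH$ be closed
subspaces whose orthogonal projections $P_N$ satisfy
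\begin{equation}\label{eq:approx}
\norm{h-P_Nh}_{L^2}\le C\kappa^{-1/2}\norm h_\mH\qquad(h\in\mH).
\end{equation}
The prior $\Pi$ is the law of $n^{-1/2}\sum_jZ_je_j$, where $(e_j)$ is an
orthonormal basis of $\mH_N$ and the $Z_j$ are independent standard normal
variables.
\end{assumption}

The choice $\mH_N=\mH$, $\gamma=d/(2\alpha+2+d)$ gives an infinite-dimensional
rescaled prior as in \cite[Section 2.2]{KNR25}. Truncating its
Karhunen--Lo\`eve expansion after at least $\kappa^{d/(2\alpha)}$ terms gives an
admissible sieve prior. We put
\[
\beta=\alpha-d,\qquad \mu=\alpha-2d-b,\qquad
[h]=\norm h_{H^\beta}+\lambda^\mu\norm h_\infty .
\]
The embedding $\mH\subset H_0^\beta(\mO)$ is Hilbert--Schmidt, so $\Pi$ is a
measure on $H_0^\beta(\mO)$. The posterior is
\[
d\pi(F)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^N
(Y_i-\calG(F)(X_i))^2\Big)\,d\Pi(F).
\]
All three theorems below hold under Assumption~\ref{ass}, for large $N$, on the
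events $\mathcal E_N$ defined in Section~\ref{sec:forward}. The probability of
$\mathcal E_N$ tends to one.

\subsection{Results on posterior sampling}\label{sec:alg}

Let $R_fq$ be the solution of $((-\Delta)^s+f)v=q$ in $\Omega$ with $v=0$ in
$\Omega_e$. We write $u_1$ and $R_1$ when $f\equiv1$. With $c_{d,s}$ the constant
in the singular integral for $(-\Delta)^s$, define
\[
T(F)=(f-1)u_f,\qquad
Lq(x)=c_{d,s}\int_\Omega\frac{R_1q(x')}{|x-x'|^{d+2s}}\,dx'\quad(x\in\mD).
\]
Subtracting the equations for $u_f$ and $u_1$ gives
\begin{equation}\label{eq:factor}
u_f=u_1-R_1T(F),\qquad \calG(F)=\calG(0)+LT(F).
\end{equation}
The algorithm has four steps. Let $k=\lceil\lambda\rceil$.

\smallskip\noindent\emph{Step 1: compression.}
Fix a finite partition of $\mD$ into small cells, as in
Lemma~\ref{lem:analytic}. Let $\V\subset\R^N$ consist of the vectors
$(p(X_i))_i$, where $p$ is a polynomial of degree at most $\lambda^2$ on each
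cell. Then $m=\dim\V\le C\lambda^{2d}$. With $P_\V$ the orthogonal projection,
set
\[
\sL q=\frac{P_\V(Lq(X_i))_i}{\sigma\sqrt n},\qquad
y=\frac{P_\V(Y_i-\calG(0)(X_i))_i}{\sigma\sqrt n},
\]
\[
\sg=\sL\circ T,\qquad \ell(F)=\tfrac12|\sg(F)-y|^2,\qquad A_F=\sg'(F).
\]
Let $A_F^*:\V\to\mH_N$ be the adjoint of the restriction of $A_F$ to $\mH_N$.

\smallskip\noindent\emph{Step 2: initial point.}
Solve two linear least squares problems:
\begin{align*}
\hat q&=\argmin_{q\in\mH_N}\big(\norm q_\mH^2+|\sL q-y|^2\big),
\qquad \hat u=u_1-R_1\hat q,\\
\hat g&=\argmin_{g\in\mH_N}\big(\norm g_\mH^2
+\lambda^{2\beta}\norm{g\hat u-\hat q}_{L^2}^2\big).
\end{align*}
Put $F^{(0)}=\Phi^{-1}(1+\hat g)$.

\smallskip\noindent\emph{Step 3: Gauss--Newton iteration.}
Let $F^{(j+1)}=\mathsf N(F^{(j)})$, where
\[
\mathsf N(F)=A_F^*(I+A_FA_F^*)^{-1}(y-\sg(F)+A_FF).
\]
Put $\hat F=F^{(k)}$, $A=A_{\hat F}$ and $\hat y=y-\sg(\hat F)+A\hat F$.

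\smallskip\noindent\emph{Step 4: rejection sampling.}
Let $\nu$ be the Gaussian measure $d\nu(w)\propto e^{-n|Aw-\hat y|^2/2}d\Pi(w)$.
It is the law of
\[
\eta+A^*(I+AA^*)^{-1}(\hat y-A\eta-n^{-1/2}\eta'),
\]
where $\eta\sim\Pi$ and $\eta'$ is an independent standard normal vector in $\V$.
Define
\[
r(F)=\sg(F)-\sg(\hat F)-A(F-\hat F),\qquad \zeta(F)=(I+AA^*)^{-1}r(F),
\]
\[
S_0(w)=w,\qquad S_{j+1}(w)=w-A^*\zeta(S_j(w)).
\]
Put $S=S_k$ and $z=\zeta\circ S_{k-1}$, so that $S(w)=w-A^*z(w)$, and let
\begin{equation}\label{eq:V}
\begin{split}
V(w)={}&n\Big\{\ell(S(w))-\tfrac12|Aw-\hat y|^2-\ip{Aw,z(w)}
+\tfrac12\norm{A^*z(w)}_\mH^2\Big\}\\
&-\log\det\big(I_\V-z'(w)A^*\big).
\end{split}
\end{equation}
Draw $w\sim\nu$. If $w$ lies in $U_0=\{w:[w-\hat F]\le\lambda n^{-1/2}\}$, accept
it with probability $\frac12e^{-V(w)}$. Repeat until a draw is accepted, and
return $S(w)$.

\smallskip
We count operations in exact arithmetic. A \emph{linear solve} is one of the
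following: the solution of a linear Dirichlet problem for $(-\Delta)^s+f$, or the
minimization over $\mH_N$ of $\norm g_\mH^2+\int(p_2g^2-p_1g)$ for given $p_1$
and $p_2\ge0$. When $p_2=0$ the latter is an application of the prior covariance.
An \emph{elementary operation} is an operation on numbers, a pointwise operation
on functions, or the evaluation of an integral or a norm.

\begin{theorem}\label{thm:sample}
The algorithm is well defined. Given the data, the law $\pi_{\rm out}$ of its
output satisfies
\[
\norm{\pi_{\rm out}-\pi}_{\rm TV}\le e^{-c(\log N)^2}.
\]
In expectation it uses $2+o(1)$ draws from the prior, $O((\log N)^{2d+1})$ linear
solves and $O(N(\log N)^{4d})$ elementary operations. These bounds do not depend
on $\dim\mH_N$.
\end{theorem}

\subsection{Results on the Tikhonov functional and the posterior mean}

Let $J(F)=\frac12\norm F_\mH^2+\ell(F)$ for $F\in\mH_N$. This is the Tikhonov
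functional of the compressed data.

\begin{theorem}\label{thm:GN}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $J$ has a unique minimizer $\bar F$, and
$\norm{\bar F}_\mH+[\bar F-F_0]\le C$. For every $R$ and all $N\ge N_0(R)$, it
has no other critical point with $\norm F_\mH\le R$.
\item $\norm{F^{(j)}-\bar F}_\mH+[F^{(j)}-\bar F]\le C\lambda^{-2j}$ for all
$j\ge0$.
\item $\norm{\hat F-\int F\,d\pi}_{H^\beta}\le C\lambda^{-3}n^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus the estimator studied in \cite{KNR25} is computed deterministically, with an
error that is polynomially small in $N$.

\subsection{Tight bounds for the pCN mixing time}

From a state $F$, the pCN chain with step $\varsigma\in(0,1]$ proposes
$F'=\sqrt{1-\varsigma^2}\,F+\varsigma\eta$, where $\eta\sim\Pi$. It accepts with
probability $\min\{1,\frac{d\pi}{d\Pi}(F')/\frac{d\pi}{d\Pi}(F)\}$. Let $\sP$ be
its kernel and $\sP_{\rm l}=\frac12(I+\sP)$ the lazy version. Let
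$t_{\rm mix}(\varsigma)$ be the least $t$ such that
$\norm{\pi_0\sP_{\rm l}^t-\pi}_{\rm TV}\le1/4$ for every probability measure
$\pi_0\le3\pi$.

\begin{theorem}\label{thm:pCN}
We have
\[
\inf_{0<\varsigma\le1}t_{\rm mix}(\varsigma)=N^{1-\gamma+o(1)}.
\]
Moreover, let $\varsigma=\kappa^{-1/2}\lambda^{-d-1}$ and $p>0$. Then
$\norm{\pi_0\sP_{\rm l}^t-\pi}_{\rm TV}\le N^{-p}$ whenever $\pi_0\le N^p\pi$ and
$t\ge C_pN^{1-\gamma}\lambda^{2d+3}$.
\end{theorem}

For the scaling of \cite{KNR25}, the exponent is $(2\alpha+2)/(2\alpha+2+d)$.
Each pCN proposal requires a PDE solve.

\subsection{Remarks on the shape of the posterior and on the hypotheses}

The asymptotic shape of the posterior is raised as a question in
\cite[Section 2.5]{KNR25}. Proposition~\ref{prop:transport} shows that $\pi$ is
within $C\lambda^{-3}$, in total variation, of the image under $S$ of the
Gaussian measure $\nu$ conditioned on $U_0$. This is not a statement about the
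frequentist coverage of credible sets.

We have not optimized the lower bound on $\alpha$. The results are asymptotic,
and the threshold for $N$ may be very large. We do not analyze the
discretization error of the linear solves, and Theorem~\ref{thm:pCN} does not
cover cold starts.

\section{Estimates for the fractional Schr\"odinger equation}\label{sec:est}

\subsection{Estimates for the forward problem}\label{sec:forward}

The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:T}
The map $T:C(\overline\mO)\to C(\overline\mO)$ is smooth and bounded. The
operators $T'(F)$ are uniformly bounded on $C(\overline\mO)$ and on $L^2(\mO)$,
and pointwise
\begin{equation}\label{eq:T2}
|T''(F)(h,h')|\le C\big(|h|\norm{h'}_\infty+|h'|\norm h_\infty
+|F|\norm h_\infty\norm{h'}_\infty\big).
\end{equation}
With $\tilde f=\Phi(\tilde F)$,
\begin{equation}\label{eq:ident}
\begin{split}
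(I+(f-1)R_1)\,T'(F)h&=\Phi'(F)u_fh,\\
(I+(f-1)R_1)(T(\tilde F)-T(F))&=(\tilde f-f)u_{\tilde f}.
\end{split}
\end{equation}
If $t\in\{\beta,\alpha\}$ and $F$ ranges over a bounded subset of $H_0^t(\mO)$,
then $u_f$ is bounded in $H^t(\mO)$, $T(F)$ is bounded in $H_0^t(\mO)$, and the
operators $T'(F)$ are uniformly bounded on $H_0^t(\mO)$.
\end{lemma}

\begin{lemma}\label{lem:analytic}
We have $Lq(x)=\int_\mO K_xq$, where the functions $K_x$, $x\in\mD$, have
uniformly bounded holomorphic extensions to a fixed complex neighborhood of
$\overline\mO$. If $\mD$ is partitioned into finitely many cells of small enough
diameter, depending only on $d$ and $\dist(\Omega,\mD)$, then for each $j$ the
function $Lq$ is uniformly within $Ce^{-j}\norm q_{L^2}$ of a piecewise
polynomial of degree $j$.
\end{lemma}

By \eqref{eq:factor}, $y=\sg(F_0)+e$ with $e=n^{-1/2}P_\V W$. Let $\mathcal E_N$
be the event that
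\[
|W|^2\le2N,\qquad |e|\le1,\qquad
\Big\|\frac1N\sum_iK_{X_i}\otimes K_{X_i}-\E(K_{X_1}\otimes K_{X_1})
\Big\|_{L^2(\mO\times\mO)}\le N^{-1/3}.
\]
We have $\E|e|^2\le C\lambda^{2d}/n$, and the last norm has second moment
$O(1/N)$. Hence the probability of $\mathcal E_N$ tends to one. From now on we
work on this event. Lemma~\ref{lem:analytic} then gives
\begin{equation}\label{eq:empirical}
|\sL q|\le C\kappa^{1/2}\norm q_{L^2},\qquad
\norm{Lq}_{L^2(\mD)}\le C\kappa^{-1/2}|\sL q|+CN^{-1/6}\norm q_{L^2}.
\end{equation}
Since $T$ is bounded, the component of $(LT(F)(X_i))_i$ orthogonal to $\V$ is
$O(\sqrt Ne^{-\lambda^2})$, uniformly in $F$. So the negative log-likelihood is
$n\ell(F)+O(Ne^{-\lambda^2})$ plus a constant. Therefore
\begin{equation}\label{eq:compress}
\frac{d\pi}{d\tilde\pi}=1+O(e^{-c\lambda^2})\quad\text{uniformly, where}\quad
d\tilde\pi=\mathcal Z^{-1}e^{-n\ell}\,d\Pi
\end{equation}
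and $\mathcal Z$ is the normalizing constant.

\subsection{Stability estimates for the inverse problem}

We need a logarithmic estimate whose exponent is close to $\alpha$, and the
exponents in \cite{Rul21,KNR25} are not explicit. The following lemma is proved
in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:stab}
Let $0<\tau\le1/8$. For $q,h,F\in H_0^\beta(\mO)$,
\begin{align}
\lambda^\beta\norm q_{L^2}&\le C\big(\norm q_{H^\beta}
+N^\tau\kappa^{-1/2}|\sL q|\big),\label{eq:Lstab}\\
[h]&\le C\big(\norm h_{H^\beta}+\lambda^\beta\norm{hu_f}_{L^2}\big).
\label{eq:ustab}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:stab}
Let $0<\tau\le1/8$, and let $F,\tilde F\in H_0^\beta(\mO)$ have norm at most $R$.
Then, for $h\in H_0^\beta(\mO)$,
\begin{align}
[h]&\le C\big(\norm h_{H^\beta}+N^\tau\kappa^{-1/2}|A_Fh|\big),\label{eq:S1}\\
[F-\tilde F]&\le C\big(\norm{F-\tilde F}_{H^\beta}
+N^\tau\kappa^{-1/2}|\sg(F)-\sg(\tilde F)|\big).\label{eq:S2}
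\end{align}
\end{proposition}

\begin{proof}
Let $q=T'(F)h$. By Lemma~\ref{lem:T}, $\norm q_{H^\beta}\le C\norm h_{H^\beta}$.
Since $\Phi'$ is bounded below on bounded sets, \eqref{eq:ident} gives
$\norm{hu_f}_{L^2}\le C\norm q_{L^2}$. Now combine \eqref{eq:ustab} and
\eqref{eq:Lstab}. For \eqref{eq:S2}, argue in the same way with $h=\tilde F-F$,
$q=T(\tilde F)-T(F)$ and $u_{\tilde f}$.
\end{proof}

Except in the lower bound for pCN we take $\tau=1/8$. Then
$N^\tau\kappa^{-1/2}\le N^{-1/8}$.

\subsection{Division by the solution}

Let $\delta(x)=\dist(x,\partial\mO)$ and $a=\alpha+2b$, and put
\[
\rho(x)=\lambda^{-1}(\delta(x)+\lambda^{-2})^{1/2},\qquad
\norm q_\rho=\sup_\mO\rho^{-a}|q|.
\]
Thus $\lambda^{-2}\le\rho\le C\lambda^{-1}$. One should think of $\rho(x)$ as the
scale below which the data see nothing near $x$. The following is our key
estimate. Its proof is in Appendix~\ref{sec:app}.

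\begin{proposition}\label{prop:division}
Let $\norm F_\mH\le R$. For every $q\in C(\overline\mO)$ there is
$\Gamma\in\mH_N$ with
\[
\norm\Gamma_\mH+[\Gamma]+|\sL q-A_F\Gamma|\le C\norm q_\rho .
\]
\end{proposition}

\begin{corollary}\label{cor:div}
Let $\norm F_\mH\le R$. For $z\in\V$ put
$\tri z_F=|z|+\norm{A_F^*z}_\mH+[A_F^*z]$. Then, for $q\in C(\overline\mO)$ and
$\xi\in\V$,
\begin{align}
\tri{(I+A_FA_F^*)^{-1}\sL q}_F&\le C\norm q_\rho,\label{eq:D1}\\
|\ip{\sL q,\xi}|&\le C\norm q_\rho\big(|\xi|+\norm{A_F^*\xi}_\mH\big).
\label{eq:D2}
\end{align}
\end{corollary}

\begin{proof}
Take $\Gamma$ from Proposition~\ref{prop:division}. Writing
$\sL q=A_F\Gamma+(\sL q-A_F\Gamma)$ gives \eqref{eq:D2}. Let
$z=(I+A_FA_F^*)^{-1}\sL q$. The function $A_F^*z$ minimizes
$\norm h_\mH^2+|\sL q-A_Fh|^2$ over $\mH_N$, and its residual is $z$. Comparison
with $\Gamma$ bounds $|z|$ and $\norm{A_F^*z}_\mH$. Finally,
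$A_F(A_F^*z-\Gamma)=(\sL q-A_F\Gamma)-z$, so \eqref{eq:S1} gives
$[A_F^*z-\Gamma]\le C\norm q_\rho$.
\end{proof}

The norm $\norm\cdot_\rho$ is large, but quadratic terms are small in it.

\begin{lemma}\label{lem:quad}
If $F,h,h'\in H_0^\beta(\mO)$ and $\norm F_{H^\beta}\le R$, then
\begin{equation}\label{eq:quad}
\norm{T''(F)(h,h')}_\rho\le C\lambda^{-3}[h][h'].
\end{equation}
\end{lemma}

\begin{proof}
The zero extension of $h$ lies in $C^{\beta-d}(\R^d)$, and $\beta-d\ge\mu$.
Taylor's formula gives $|h|\le C\delta^\mu\norm h_{H^\beta}$. Also
$|h|\le\lambda^{-\mu}[h]$ and $\delta\le\lambda^2\rho^2$. Hence
\[
|h|\le C(\delta/\lambda)^{\mu/2}[h]\le C\lambda^{\mu/2}\rho^\mu[h],\qquad
|F|\le C\delta^{\mu/2}\le C\lambda^\mu\rho^\mu .
\]
By \eqref{eq:T2}, $|T''(F)(h,h')|\le C\lambda^{-\mu/2}\rho^\mu[h][h']$. Finally,
$\rho^{\mu-a}\le\lambda^{2(a-\mu)}=\lambda^{4d+6b}$, and Assumption~\ref{ass}
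says exactly that $\mu/2\ge4d+6b+3$.
\end{proof}

\section{Computational conclusions}\label{sec:proofs}

\subsection{Convergence of the Gauss--Newton iteration}

\begin{proof}[Proof of Theorem~\ref{thm:GN}(i) and (ii)]
The embedding $\mH\subset C(\overline\mO)$ is compact, so $J$ has a minimizer
$\bar F$. By \eqref{eq:approx}, \eqref{eq:empirical} and Lemma~\ref{lem:T},
$J(\bar F)\le J(P_NF_0)\le C$. With $\bar\xi=y-\sg(\bar F)$ we therefore have
\begin{equation}\label{eq:MAP}
\bar F=A_{\bar F}^*\bar\xi,\qquad \norm{\bar F}_\mH+|\bar\xi|\le C.
\end{equation}
Then \eqref{eq:S2} gives $[\bar F-F_0]\le C$.

\emph{Contraction.} Let $F\in\mH$ with $\norm F_\mH\le R$. Put
$q=T(\bar F)-T(F)-T'(F)(\bar F-F)$. Then
$y-\sg(F)+A_FF=\bar\xi+A_F\bar F+\sL q$, and so
\[
\mathsf N(F)-\bar F=A_F^*(I+A_FA_F^*)^{-1}\sL q+v,\qquad
v=(I+A_F^*A_F)^{-1}(A_F^*-A_{\bar F}^*)\bar\xi .
\]
By Taylor's formula and \eqref{eq:quad},
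$\norm q_\rho\le C\lambda^{-3}[F-\bar F]^2$, and \eqref{eq:D1} controls the first
term. For the second, use \eqref{eq:D2} at $\bar F$, together with
\eqref{eq:MAP} and \eqref{eq:quad}:
\[
\norm v_\mH^2+|A_Fv|^2=\ip{\sL(T'(F)-T'(\bar F))v,\bar\xi}
\le C\lambda^{-3}[F-\bar F][v].
\]
Since $[v]\le C(\norm v_\mH+|A_Fv|)$ by \eqref{eq:S1}, we obtain
\begin{equation}\label{eq:contract}
\norm{\mathsf N(F)-\bar F}_\mH+[\mathsf N(F)-\bar F]
\le C\lambda^{-3}\big(1+[F-\bar F]\big)[F-\bar F].
\end{equation}

\emph{Critical points.} Let $F$ be a critical point with $\norm F_\mH\le R$. Then
$F=A_F^*\xi$, where $\xi=y-\sg(F)$, and therefore $\mathsf N(F)=F$. Since $T$ is
bounded, \eqref{eq:D2} gives
\[
|\xi|^2=\ip{e,\xi}+\ip{\sL(T(F_0)-T(F)),\xi}\le|\xi|+C\lambda^{2a}(|\xi|+R).
\]
Thus $|\xi|\le C\lambda^{2a}$, and \eqref{eq:S2} yields $[F-\bar F]\le C$. Now
\eqref{eq:contract} forces $F=\bar F$. Every minimizer satisfies \eqref{eq:MAP},
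so this also proves uniqueness.

\emph{The initial point.} Let $q_0=T(F_0)$, $f_0=\Phi(F_0)$ and $g_0=f_0-1$.
Comparison with $P_Nq_0$ gives $\norm{\hat q}_\mH+|\sL(\hat q-q_0)|\le C$. Hence
$\hat u$ is bounded, and by \eqref{eq:Lstab} and \eqref{eq:factor},
\[
\norm{\hat q-q_0}_{L^2}+\norm{\hat u-u_{f_0}}_{L^2}\le C\lambda^{-\beta}.
\]
Since $g_0u_{f_0}=q_0$, comparison with $P_Ng_0$ gives
$\norm{\hat g}_\mH+\lambda^\beta\norm{\hat g\hat u-\hat q}_{L^2}\le C$. It
follows that $\norm{(\hat g-g_0)u_{f_0}}_{L^2}\le C\lambda^{-\beta}$, and
\eqref{eq:ustab} yields $[\hat g-g_0]\le C$. In particular, the values of
$1+\hat g$ lie in a fixed compact subset of $\Phi(\R)$. So $F^{(0)}$ is defined,
and $\norm{F^{(0)}}_\mH+[F^{(0)}-\bar F]\le C$. Part (ii) follows from
\eqref{eq:contract} by induction.
\end{proof}

\subsection{The posterior as the image of a Gaussian measure}

From now on $A=A_{\hat F}$ and $\tri\cdot=\tri\cdot_{\hat F}$. The measure $\nu$
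has mean $F^+=F^{(k+1)}$ and Cameron--Martin norm
$\sqrt n(\norm h_\mH^2+|Ah|^2)^{1/2}$ on $\mH_N$. As
$\lambda^{-2k}=O(N^{-\infty})$, Theorem~\ref{thm:GN}(ii) gives
$[F^+-\hat F]=O(N^{-\infty})$ and $J(\hat F)\le C$. Put $\xi^+=\hat y-AF^+$.
Since $F^+$ minimizes $\norm w_\mH^2+|Aw-\hat y|^2$ over $\mH_N$,
\begin{equation}\label{eq:plus}
F^+=A^*\xi^+,\qquad \norm{F^+}_\mH^2+|\xi^+|^2\le2J(\hat F)\le C.
\end{equation}
For the standard facts on Gaussian measures used below, see \cite{Bog98}.

\begin{proposition}\label{prop:transport}
Write $t=t(w)=[w-\hat F]$. Then $\int e^{cnt^2}d\nu\le C$. On $U_0$ the map $S$ is
injective, and
\begin{gather}
\tri{z(w)}\le C\lambda^{-3}t^2,\qquad \tri{z'(w)v}\le C\lambda^{-3}t\,[v],
\label{eq:z}\\
\sg(S(w))-y=Aw-\hat y+z(w)+O(N^{-\infty}),\label{eq:res}\\
|V(w)|\le C\lambda^{-3}(1+nt^2).\label{eq:Vbound}
\end{gather}
Moreover, $\nu(U_0^c)+\tilde\pi(S(U_0)^c)\le e^{-c\lambda^2}$. The measure
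$\tilde\pi(\,\cdot\mid S(U_0))$ is the image under $S$ of the probability measure
proportional to $1_{U_0}e^{-V}\nu$.
\end{proposition}

\begin{proof}
\emph{Concentration of $\nu$.} The covariance of $\nu$ is dominated by that of
$\Pi$, so $\E_\nu\norm{w-F^+}_{H^\beta}^2\le C/n$. The covariance of $Aw$ is
\begin{equation}\label{eq:cov}
n^{-1}AA^*(I+AA^*)^{-1}\le n^{-1}I_\V .
\end{equation}
By \eqref{eq:S1}, $\E_\nu[w-F^+]^2\le C(1+N^{-1/4}m)/n\le C/n$. Fernique's
inequality gives the first assertion, and with it the bound for $\nu(U_0^c)$.

\emph{The map $S$.} We prove \eqref{eq:z}--\eqref{eq:Vbound} on the larger set
$U=\{t\le R\}$, for any fixed $R\ge1$. If $[F-\hat F]\le2R$, then \eqref{eq:D1}
and \eqref{eq:quad} give
\[
\tri{\zeta(F)}\le C\lambda^{-3}[F-\hat F]^2,\qquad
\tri{\zeta'(F)v}\le C\lambda^{-3}[F-\hat F][v].
\]
By induction on $j$, for $w\in U$,
\[
[S_j(w)-\hat F]\le2t,\qquad [S_j'(w)v]\le2[v],\qquad
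[S_{j+1}(w)-S_j(w)]\le\lambda^{-2(j+1)}.
\]
This proves \eqref{eq:z}. In particular $S-I$ vanishes at $\hat F$ and has
Lipschitz constant at most $1/4$ on $U$ in the norm $[\cdot]$. So $S$ is
injective on $U$, and by the contraction principle
\begin{equation}\label{eq:onto}
S(U)\supset\{F:[F-\hat F]\le R/2\}.
\end{equation}
Next, $\sg(F)-y=AF-\hat y+r(F)$ for all $F$, and
\[
r(S(w))=r(S_{k-1}(w))+O(N^{-\infty})=(I+AA^*)z(w)+O(N^{-\infty}).
\]
Since $AS(w)=Aw-AA^*z(w)$, we get \eqref{eq:res}.

\emph{The weight.} By \eqref{eq:res}, the expression in braces in \eqref{eq:V}
equals
\[
-\ip{\hat y,z}+\tfrac12|z|^2+\tfrac12\norm{A^*z}_\mH^2+O(N^{-\infty}).
\]
Here $\ip{\hat y,z}=\ip{y-\sg(\hat F),z}+\ip{\hat F,A^*z}_\mH$. By \eqref{eq:z}
and $J(\hat F)\le C$, the expression is $O(\lambda^{-3}t^2)+O(N^{-\infty})$. Let
$E=A^*\V$. The determinant in \eqref{eq:V} equals $\det(I_E-A^*z'(w)|_E)$, and
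$A^*z'(w)$ has norm at most $C\lambda^{-3}t\le1/4$ on $(E,[\cdot])$. So the
determinant is positive, and its logarithm has modulus at most
$Cm\lambda^{-3}t\le C\lambda^{-3}(1+nt^2)$. This proves \eqref{eq:Vbound}.

\emph{Change of variables.} Under $\Pi$ we may write $w=w_E+w_\perp$ with
independent components. Here $Aw_\perp=0$, and $w_E$ has density proportional to
$e^{-n\norm{w_E}_\mH^2/2}$ on the finite-dimensional space $E$. The map $S$
changes only $w_E$, and
\[
\norm{w_E-A^*z}_\mH^2=\norm{w_E}_\mH^2-2\ip{Aw,z}+\norm{A^*z}_\mH^2 .
\]
Changing variables in $E$ for fixed $w_\perp$ gives, for Borel sets $B\subset U$,
\begin{equation}\label{eq:change}
\mathcal Z\,\tilde\pi(S(B))=\mathcal Z_\nu\int_Be^{-V}d\nu,\qquad
\mathcal Z_\nu=\int e^{-n|Aw-\hat y|^2/2}\,d\Pi(w).
\end{equation}
This identifies the conditional measure. By \eqref{eq:Vbound} and the
concentration of $\nu$,
\begin{equation}\label{eq:mass}
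\int_{U_0}|e^{-V}-1|\,d\nu\le C\lambda^{-3},\qquad
\int_{U\setminus U_0}e^{-V}d\nu\le e^{-c\lambda^2}.
\end{equation}
Hence $\mathcal Z\ge\mathcal Z_\nu/2$ and
$\tilde\pi(S(U\setminus U_0))\le e^{-c\lambda^2}$.

\emph{Localization.} Gaussian integration and \eqref{eq:plus} give
\[
\mathcal Z_\nu=\det(I+AA^*)^{-1/2}e^{-n(\norm{F^+}_\mH^2+|\xi^+|^2)/2}
\ge e^{-Cm\lambda-Cn}.
\]
So $\mathcal Z\ge e^{-C_1n}$, with $C_1$ independent of $R$. By Fernique's
inequality for $\Pi$, for every $R'>0$,
\begin{equation}\label{eq:tail}
\tilde\pi(\norm F_{H^\beta}>R')\le Ce^{(C_1-cR'^2)n},\qquad
\tilde\pi(\ell>R')\le e^{(C_1-R')n}.
\end{equation}
Fix $R'$ so that both bounds are at most $e^{-n}$. Outside these two sets,
\eqref{eq:S2} bounds $[F-\hat F]$ by a constant. Choose $R$ larger than twice
that constant. Then \eqref{eq:onto} gives $\tilde\pi(S(U)^c)\le2e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
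On $U_0$ we have $|V|\le C/\lambda$. So $\frac12e^{-V}$ is a probability, and each
trial succeeds with probability $\frac12+o(1)$. By
Proposition~\ref{prop:transport}, $\pi_{\rm out}=\tilde\pi(\,\cdot\mid S(U_0))$.
The error bound follows from that proposition and \eqref{eq:compress}.

An orthonormal basis of $\V$ costs $O(Nm^2)$ elementary operations. The $m$
functions representing the components of $\sL$ then cost $m$ linear solves and
$O(Nm)$ elementary operations. Step 2 and each Gauss--Newton step require $O(m)$
linear solves, the rows of $A_F$ being obtained from adjoint problems. In Step 4,
each of the $k$ iterations requires one solve for $S_j(w)$ and at most $m$ for its
derivative along $E$. The total is $O(km)=O(\lambda^{2d+1})$. The number of
remaining elementary operations is polylogarithmic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GN}(iii)]
By \eqref{eq:tail}, $\int\norm F_{H^\beta}^2d\tilde\pi\le C$. So, up to an error
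$O(e^{-c\lambda^2})$ in $H^\beta$, the function $\int F\,d\pi-F^+$ equals
\[
\int_{U_0}(S(w)-F^+)e^{-V}d\nu\Big/\int_{U_0}e^{-V}d\nu .
\]
The denominator tends to one. In the numerator, replacing $S(w)$ by $w$ costs
$C\lambda^{-3}/n$ by \eqref{eq:z}. Then replacing $e^{-V}$ by $1$ costs
$C\lambda^{-3}n^{-1/2}$ by \eqref{eq:Vbound}. What remains is
$-\int_{U_0^c}(w-F^+)\,d\nu=O(e^{-c\lambda^2})$. Finally,
$[F^+-\hat F]=O(N^{-\infty})$.
\end{proof}

\subsection{Mixing time of the pCN chain}

Let
\[
U_1=\{w\in U_0:|A(w-F^+)|\le(\sqrt m+\lambda)n^{-1/2}\},\qquad \mK=S(U_1).
\]
By \eqref{eq:cov}, Gaussian concentration, Proposition~\ref{prop:transport} and
\eqref{eq:compress}, there is $\epsilon=e^{-c\lambda^2}$ such that
\begin{equation}\label{eq:K}
\nu(U_1^c)+\pi(\mK^c)\le\epsilon,\qquad
\pi(S(B))=(1+o(1))\,\nu(B)\ \text{ uniformly for Borel }B\subset U_1.
\end{equation}
By \eqref{eq:z} and \eqref{eq:res},
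\begin{equation}\label{eq:Kres}
|\sg(F)-y+\xi^+|\le C\lambda^dn^{-1/2}\qquad(F\in\mK).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pCN}]
\emph{Upper bound.} We use the conductance method of \cite{LS93}. Let
$\varsigma=\kappa^{-1/2}\lambda^{-d-1}$, which is at most $n^{-1/2}$. Let
$F\in\mK$. With probability at least $0.9$, the proposal satisfies
$\norm{F'-F}_\infty\le C\varsigma n^{-1/2}$. In that case
$\Delta_\sg=\sg(F')-\sg(F)$ obeys
\[
|\Delta_\sg|\le C\lambda^{-d-1}n^{-1/2},\qquad
|\ip{\Delta_\sg,\xi^+}|\le C\lambda^{2a}\varsigma n^{-1/2},
\]
by \eqref{eq:empirical}, \eqref{eq:D2} and \eqref{eq:plus}. Using \eqref{eq:Kres}
and $\gamma<1/2$, we find
\[
n|\ell(F')-\ell(F)|\le n|\ip{\sg(F)-y,\Delta_\sg}|+\tfrac n2|\Delta_\sg|^2
\le C\lambda^{-1}+C\lambda^{2a}(n/\kappa)^{1/2}=o(1).
\]
By \eqref{eq:compress}, the rejection probability on $\mK$ is therefore at most
$1/8$.

Suppose that $F,\tilde F\in\mK$, $F-\tilde F\in\mH_N$ and
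$\norm{F-\tilde F}_\mH\le\varsigma n^{-1/2}$. By the Cameron--Martin theorem, the
two proposal laws are within $1/2$ in total variation. Hence
\begin{equation}\label{eq:overlap}
\norm{\sP(F,\cdot)-\sP(\tilde F,\cdot)}_{\rm TV}\le3/4 .
\end{equation}
Let $\mA$ be a Borel set with $\epsilon^{1/2}\le\pi(\mA)\le1/2$. Put
\[
\mA_1=\{F\in\mK\cap\mA:\sP(F,\mA^c)<\tfrac18\},\qquad
\mA_2=\{F\in\mK\setminus\mA:\sP(F,\mA)<\tfrac18\},
\]
and $\mA_3=\mK\setminus(\mA_1\cup\mA_2)$. By reversibility,
$\int_\mA\sP(F,\mA^c)\,d\pi\ge\pi(\mA_3)/16$. We claim that
$\pi(\mA_3)\ge c\varsigma\pi(\mA)$. This is clear if $\pi(\mA_i)\le\pi(\mA)/2$ for
$i=1$ or $i=2$, so assume otherwise.

Let $B_i=S^{-1}(\mA_i)\cap U_1$. On the convex set $U_0$, \eqref{eq:z} gives
$\norm{A^*z'(w)v}_\mH\le\norm v_\mH$ for $v\in\mH_N$. So $S$ is $2$-Lipschitz
along $\mH_N$ in the norm of $\mH$. By \eqref{eq:overlap}, $B_1$ and $B_2$ are
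then at distance at least $\varsigma/2$ in the Cameron--Martin norm of $\nu$. The
Gaussian isoperimetric inequality gives
\[
\nu(B_3)\ge c\varsigma\min\{\nu(B_1),\nu(B_2)\}-\nu(U_1^c).
\]
The claim follows from \eqref{eq:K}, because $\epsilon^{1/2}=o(\varsigma)$.

Thus the lazy chain has conductance at least $c\varsigma$ on sets of measure at
least $\epsilon^{1/2}$. For a lazy reversible chain with this property and an
atomless invariant law, \cite[Section 1]{LS93} gives
\[
\norm{\pi_0\sP_{\rm l}^t-\pi}_{\rm TV}\le M\epsilon^{1/2}+Me^{-c\varsigma^2t}
\qquad\text{whenever }\pi_0\le M\pi .
\]
This proves both upper bounds.

\emph{Lower bound.} Let $\varsigma\in(0,1]$ and $\tau\in(0,1/8]$ be arbitrary. We
first bound the probability that a proposal lands in $\mK$. Fix a two-dimensional
space $E_0\subset\mH$, and let $E_2=P_NE_0$. By \eqref{eq:approx}, $E_2$ is
two-dimensional and $\norm h_\mH\le C\norm h_\infty$ on $E_2$. If two points of
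$\mK$ differ by $h\in E_2$, then \eqref{eq:S2} and \eqref{eq:Kres} give
\[
\lambda^\mu\norm h_\mH\le C\norm h_\mH+CN^\tau\lambda^d(\kappa n)^{-1/2}.
\]
So every section of $\mK$ parallel to $E_2$ has diameter at most
$CN^\tau(\kappa n)^{-1/2}$. Condition on $F$ and on the component of $\eta$
complementary to $E_2$. The proposal is then an isotropic Gaussian vector on a
translate of $E_2$, with standard deviation $\varsigma n^{-1/2}$. It lies in $\mK$
with probability at most $CN^{2\tau}/(\kappa\varsigma^2)$. Let $(\mathsf F_t)$ be
the stationary lazy chain. Since $\mathsf F_1\sim\pi$,
\begin{equation}\label{eq:move}
\Pr(\mathsf F_1\ne\mathsf F_0)\le CN^{2\tau}/(\kappa\varsigma^2)+\epsilon .
\end{equation}

Next we find a slow observable. The singular values of the embedding
$\mH\subset L^2$ are of order $j^{-\alpha/d}$, so \eqref{eq:approx} implies
$\dim\mH_N\ge c\kappa^{d/(2\alpha)}>m$. Choose a unit vector $v\in\mH_N$ with
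$Av=0$, and let $\chi$ be the measurable linear extension of
$\sqrt n\ip{v,\cdot}_\mH$. It is standard normal under both $\Pi$ and $\nu$, and
$\chi\circ S=\chi$. By \eqref{eq:K}, its law under $\pi$ tends to the standard
normal law, and $\pi(|\chi|>\lambda)\le e^{-c\lambda^2}$. Outside an event of
probability $e^{-c\lambda^2}$,
\[
|\chi(\mathsf F_1)-\chi(\mathsf F_0)|
\le\varsigma^2|\chi(\mathsf F_0)|+\varsigma|\chi(\eta)|\le2\varsigma\lambda .
\]
Let $\varphi=\tanh\chi$. The spectral theorem, the inequality $1-x^t\le t(1-x)$ on
$[0,1]$, and \eqref{eq:move} give
\[
\E(\varphi(\mathsf F_t)-\varphi(\mathsf F_0))^2
\le t\,\E(\varphi(\mathsf F_1)-\varphi(\mathsf F_0))^2
\le Ct\lambda^2N^{2\tau}/\kappa .
\]
For $t\le\kappa N^{-3\tau}$ this tends to zero, uniformly in $\varsigma$. Hence
$\chi(\mathsf F_t)$ and $\chi(\mathsf F_0)$ have the same sign with probability
$1-o(1)$. The measure $\pi_0=\pi(\,\cdot\mid\chi>0)$ satisfies $\pi_0\le3\pi$ and
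$\norm{\pi_0\sP_{\rm l}^t-\pi}_{\rm TV}\ge\frac12-o(1)$. So
$t_{\rm mix}(\varsigma)\ge\kappa N^{-3\tau}$ for all $\varsigma$. As $\tau$ is
arbitrarily small, the theorem follows.
\end{proof}

\appendix
\section{Technical proofs}\label{sec:app}

We use the following standard facts, uniformly for $0\le f\le M_0$. The operator
$R_f$ is bounded and self-adjoint on $L^2(\Omega)$. By the maximum principle it is
bounded on $L^\infty(\Omega)$, and $\norm{u_f}_\infty\le\norm\phi_\infty$. By
\cite[Proposition 1.1]{RS14}, it then maps $L^\infty(\Omega)$ boundedly into
$C^s(\R^d)$. The resolvent identity shows that $I+(f-1)R_1$ has inverse
$I-(f-1)R_f$.

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Let $\mathcal U(F)=u_f$. By a Neumann series, $\mathcal U$ is smooth, and
$\mathcal U'(F)h=-R_f(\Phi'(F)u_fh)$. Differentiating once more shows that
$\mathcal U'$ and $\mathcal U''$ are bounded in the supremum norm, uniformly in
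$F$. The same holds for $\mathcal U'$ on $L^2$. The product rule for
$T=(\Phi-1)\mathcal U$ and the bound $|\Phi(F)-1|\le C|F|$ give the first
assertions and \eqref{eq:T2}. By \eqref{eq:factor},
\[
T(\tilde F)-T(F)=(\tilde f-f)u_{\tilde f}-(f-1)R_1(T(\tilde F)-T(F)).
\]
This is the second identity in \eqref{eq:ident}, and the first is its derivative.

On $L^2(\R^d)$, the operator $(-\Delta)^s$ is the sum of an elliptic
pseudodifferential operator and a smoothing operator. So if $v\in L^2(\R^d)$ and
$(-\Delta)^sv\in H^{t'}_{\rm loc}(\Omega)$, then
$v\in H^{t'+2s}_{\rm loc}(\Omega)$, with estimates. Since $t>d/2$, functions in
$H^t$ are multipliers of $H^{t'}$ for $0\le t'\le t$. Finitely many iterations
bound $u_f$ in $H^t(\mO)$, and bound $R_f$ from $H_0^t(\mO)$ to $H^t(\mO)$. The
last assertions follow, because $f-1$ is bounded in $H_0^t(\mO)$, which is an
ideal in the algebra $H^t(\mO)$.
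\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
By self-adjointness, $K_x=c_{d,s}R_1(|x-\cdot|^{-d-2s})$. Let $\delta_x$ be the
Dirac mass at $x$. The distribution $\Theta_x=((-\Delta)^s+1)(K_x+\delta_x)$
vanishes in $\Omega$, and it is bounded in $H^{-d-2}(\R^d)$ uniformly in
$x\in\mD$. The function $\theta\mapsto(1+\theta^s)^{-1}$ is completely monotone,
so it is the Laplace transform of a probability measure $\mathfrak m$ on
$(0,\infty)$. Thus
\[
K_x=\int_0^\infty e^{t\Delta}\Theta_x\,d\mathfrak m(t)\quad\text{in }\Omega .
\]
(A similar use of the heat kernel appears in \cite{BCR24}.) Let
$r=\frac12\dist(\mO,\Omega_e)$. If $x'\in\R^d$, $|x'|\ge r$, and
$\omega\in\mathbb C^d$, $|\omega|\le r/10$, then
$\operatorname{Re}\sum_i(x_i'+\omega_i)^2\ge|x'|^2/2$. So the heat kernels shifted
by $\omega$ are bounded in $H^{d+2}(\{|x'|>r\})$, uniformly in $t>0$ and $\omega$.
Pairing them with $\Theta_x$ gives the holomorphic extension of $K_x$.

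By its definition, $Lq$ extends holomorphically to a complex ball of fixed radius
about each point of $\overline\mD$, with bound $C\norm q_{L^2}$. Taylor expansion
on small cells proves the second assertion.
\end{proof}

The proof of \eqref{eq:Lstab} uses propagation of smallness in one extra
dimension, as in \cite{RS20,GRSU20}. We stop at height one and then take the
Fourier transform. The proof of \eqref{eq:ustab} is the interpolation argument of
\cite{ASV13,Rul21}, carried out at higher regularity.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Normalize the bracket on the right of \eqref{eq:Lstab} to be one. By
\eqref{eq:empirical}, $\norm{Lq}_{L^2(\mD)}\le CN^{-\tau}$. Let $v=R_1q$, so that
$\norm v_{L^1}\le C$, and put
\[
Z(x,t)=\int_\Omega v(x')\,(|x-x'|^2+t^2)^{-(d+2s)/2}\,dx'.
\]
This function is analytic on the connected set
$\R^{d+1}\setminus(\overline\Omega\times\{0\})$, with locally uniform bounds for
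its holomorphic extensions. We use H\"older propagation of smallness for such
functions (see, for example, \cite{Ves99}): if a function is holomorphic and
bounded by $C$ on a complex ball, and is $O(N^{-c})$ in $L^2$ on a fixed real ball
inside it, then it is $O(N^{-c'})$ on each compact subset.

Since $c_{d,s}Z(\cdot,0)=Lq$ on $\mD$, the function $Z(\cdot,0)$ is $O(N^{-c})$ on
a complex ball centered in $\mD$. Moreover, $Z$ is even in $t$ and solves
$\Delta_xZ+Z_{tt}+(1+2s)t^{-1}Z_t=0$. Near the center of that ball, therefore,
\[
Z(x,t)=\sum_{j\ge0}\frac{(-1)^jt^{2j}}{4^jj!\,(1+s)\cdots(j+s)}\Delta_x^jZ(x,0).
\]
By Cauchy's estimates, $Z=O(N^{-c})$ on a fixed ball of $\R^{d+1}$. Chains of balls
extend this to every compact set in its domain. To treat infinity, let $X=(x,t)$
and $X^*=X/|X|^2$. Then
\[
|X|^{d+2s}Z(X)=\int_\Omega v(x')
\big(1-2(x',0)\cdot X^*+|x'|^2|X^*|^2\big)^{-(d+2s)/2}dx'
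\]
is analytic in $X^*$ near $0$, again with uniform bounds. So smallness propagates
there too, and $|Z(x,1)|\le CN^{-c}(1+|x|)^{-d-2s}$ on $\R^d$.

The Fourier transform of $(1+|x|^2)^{-(d+2s)/2}$ is a positive multiple of
$|\xi|^s$ times the Macdonald function of order $s$ at $|\xi|$. It is at least
$ce^{-2|\xi|}$. Hence $|\hat v(\xi)|\le CN^{-c}e^{2|\xi|}$, and there is $c_1>0$
such that $|\hat v|\le CN^{-c_1}$ for $|\xi|\le2c_1\lambda$. Also $|\hat v|\le C$
everywhere. Let $\psi\in C_c^\infty(\Omega)$ equal one on $\mO$. Then
$q=\psi\,((-\Delta)^s+1)v$. Since $\hat\psi$ decays rapidly, $\hat q$ is smaller
than any power of $1/\lambda$ for $|\xi|\le c_1\lambda$. The frequencies
$|\xi|>c_1\lambda$ contribute at most $C\lambda^{-\beta}\norm q_{H^\beta}$ to
$\norm q_{L^2}$. This proves \eqref{eq:Lstab}.

For \eqref{eq:ustab}, again normalize the bracket on the right to be one. Let
$M=\norm h_\infty$ and $j=\beta-d$. Then $\norm h_{C^j(\R^d)}\le C$, so
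$\norm{\nabla h}_\infty\le CM^{1-1/j}$. Thus $|h|\ge M/2$ on a ball of radius
$cM^{1/j}<r_0$ centered in $\mO$. By \eqref{eq:vanish},
$cM^{1+b/j}\le\lambda^{-\beta}\le\lambda^{-j}$. Since $j^2/(j+b)\ge j-b=\mu$, we
get $M\le C\lambda^{-\mu}$.
\end{proof}

It remains to prove the division theorem. By duality, it says that an adjoint
solution cannot concentrate near the zero set of $u_f$. The reason is that such a
solution varies slowly at the scale $\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:division}]
On the finite-dimensional space $\V$ consider the norm
\[
z\mapsto\inf_{\Gamma\in\mH_N}\big(\norm\Gamma_\mH+[\Gamma]+|z-A_F\Gamma|\big).
\]
Every $\xi$ in the dual unit ball satisfies
\begin{equation}\label{eq:dual}
|\xi|\le1,\qquad |\ip{A_F\Gamma,\xi}|\le\norm\Gamma_\mH+[\Gamma]
\quad(\Gamma\in\mH_N).
\end{equation}
Fix such a $\xi$. We have $\ip{\sL q,\xi}=\int_\mO qp_1$, where
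$p_1=(\sigma\sqrt n)^{-1}\sum_i\xi_iK_{X_i}$. So it suffices to prove that
$|p_1|\le C\rho^{-a}$ on $\mO$.

\emph{The adjoint solution.} On $\overline\mO$ let $p=p_1-R_f((f-1)p_1)$. By
\eqref{eq:ident} and the resolvent identity,
\begin{equation}\label{eq:adj}
\ip{A_F\Gamma,\xi}=\int_\mO\Phi'(F)u_f\Gamma\,p,\qquad p_1=p+R_1((f-1)p).
\end{equation}
Let $M=\max_{\overline\mO}\rho^a|p|$. We have $|f-1|\le C\delta^\mu$,
$\rho^{-a}\le\lambda^a\delta^{-a/2}$ and $\mu\ge a/2$. So
$|(f-1)p|\le CM\lambda^a$. Since $\lambda^a\le C\rho^{-a}$, it follows that
\begin{equation}\label{eq:pp1}
\norm{p_1-p}_{C^s(\overline\mO)}\le CM\lambda^a,\qquad |p_1|\le CM\rho^{-a}.
\end{equation}
It remains to show that $M\le C$. We may assume that $M\ge1$.

\emph{A gradient bound.} We claim that
\begin{equation}\label{eq:bern}
|\nabla p_1|\le CM\rho^{-a-1}\quad\text{in }\mO .
\end{equation}
By Lemma~\ref{lem:analytic}, $p_1$ is holomorphic and bounded by
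$C\kappa^{1/2}\le Ce^\lambda$ within a fixed distance $r_1$ of $\overline\mO$. As
$\mO$ is smooth, there is $l\in(0,r_1/10)$ with the following property. Each
$x\in\overline\mO$ has a cone of unit directions $\vartheta$, of fixed aperture,
such that $x+t\vartheta\in\mO$ and $\delta(x+t\vartheta)\ge(\delta(x)+t)/2$ for
$0<t\le l$.

Fix $x\in\mO$ and such a direction $\vartheta$, and put
$t_0=\min\{l,\delta(x)/2\}$. For $-t_0\le t\le l$ we have
$\rho(x+t\vartheta)\ge\rho(x)/2$, and so
$|p_1(x+t\vartheta)|\le CM\rho(x)^{-a}$. Let $Q$ be the Taylor polynomial of degree
$k$ at $0$ of $t\mapsto p_1(x+t\vartheta)$. Its error on $[-t_0,l]$ is at most
$Ce^\lambda10^{-k}\le C$. Hence $|Q|\le CM\rho(x)^{-a}$ there. The inequalities of
Markov and Bernstein on this interval give
\[
|\vartheta\cdot\nabla p_1(x)|=|Q'(0)|
\le C\min\{k^2,kt_0^{-1/2}\}\,M\rho(x)^{-a}\le CM\rho(x)^{-a-1}.
\]
The directions fill a cone of fixed aperture, so \eqref{eq:bern} follows.

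\emph{A test function.} Let $x_*$ attain $M$, and put $\rho_*=\rho(x_*)$. Changing
the sign of $\xi$ if necessary, we have $p(x_*)=M\rho_*^{-a}$. The function $\rho$
is $\frac12$-Lipschitz. Let $x$ lie in the cone at $x_*$, with
$|x-x_*|\le c_1\rho_*$ and $c_1\le1$. By \eqref{eq:bern} and \eqref{eq:pp1},
\[
|p(x)-p(x_*)|\le Cc_1M\rho_*^{-a}+CM\lambda^a\rho_*^s
\le C(c_1+\rho_*^s)M\rho_*^{-a}.
\]
Fix $c_1$ small. We obtain a ball $B_r(x')\Subset\mO$, with $r=c\rho_*$, on which
$p\ge\frac12M\rho_*^{-a}$.

Let $0\le\psi\in C_c^\infty(B_1)$ equal one on $B_{1/2}$, and put
$\Gamma_0=u_f\,\psi((\cdot-x')/r)$. By Lemma~\ref{lem:T}, and because
$\lambda^\mu\le C\rho_*^{-\alpha}$,
\[
\norm{\Gamma_0}_\mH+[\Gamma_0]\le C\rho_*^{-\alpha}.
\]
On the other hand, \eqref{eq:adj} and \eqref{eq:vanish} give
\[
\ip{A_F\Gamma_0,\xi}\ge cM\rho_*^{-a}\int_{B_{r/2}(x')}u_f^2
\ge cM\rho_*^{2b-a}=cM\rho_*^{-\alpha}.
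\]
Let $\Gamma=P_N\Gamma_0$. Interpolating \eqref{eq:approx} with the $\mH$ bound
gives $[\Gamma-\Gamma_0]\le C\lambda^\mu\kappa^{-d/(2\alpha)}\rho_*^{-\alpha}$. So
$\norm\Gamma_\mH+[\Gamma]\le C\rho_*^{-\alpha}$. Since $|p|\le M\lambda^{2a}$, we
also have
\[
|\ip{A_F(\Gamma-\Gamma_0),\xi}|\le CM\lambda^{2a}\kappa^{-1/2}\rho_*^{-\alpha}
=o(M\rho_*^{-\alpha}).
\]
Inserting $\Gamma$ in \eqref{eq:dual} yields
$cM\rho_*^{-\alpha}\le C\rho_*^{-\alpha}$. Hence $M\le C$.
\end{proof}

\end{document}
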